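\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\One{\mathbf{1}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}\def\cU{\mathcal{U}}\def\Rad{\mathfrak{R}}
\def\Err{\mathrm{Err}}\def\conv{\mathrm{conv}}

\title{Adaptive Multiple Importance Sampling:\\
A Characterization and a Bernstein Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple importance sampling when the policies that collect the data are chosen adaptively, as in active learning with logged data and in the AMIS algorithm of Monte Carlo. The weight of each example then depends on later decisions, and earlier analyses either remove this dependence or are asymptotic. We determine when the estimator converges and how fast. Under overlap, it is consistent for every adaptation rule if and only if a class formed from the policies and the integrands is Glivenko--Cantelli, and its worst-case error is the ordinary Rademacher complexity of that class. For query regions of VC dimension $v$, with $k$ logged labels and $n$ online examples, the worst-case cost of adaptivity is of order $\sqrt{vn\log(2n/k)}/k$, including the logarithm. We also prove a Bernstein inequality in terms of the variance of the policies that were actually used. It allows deterministic policies that change after every example and never converge. It yields learning bounds that reuse all data, and a finite-sample guarantee for unmodified AMIS that is polynomial in the dimension.
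\end{abstract}

\section{Introduction}

We study how to estimate a population quantity, such as the error of a classifier, from data gathered by a sequence of policies. Each policy is known, but it was chosen after looking at the data gathered by its predecessors.

Two examples show how such data arise. A hospital holds records of the patients whom its doctors chose to treat, and runs a follow-up study whose enrollment rule is revised as outcomes arrive. A statistician integrates against a posterior by importance sampling, and refits the proposal after each batch. In both cases a single policy may miss most of the population while the policies together cover it well.

Multiple importance sampling \cite{VG95,OZ00} is designed for this situation. It divides each observation by the \emph{sum} of the probabilities with which all the policies would have produced it. For policies fixed in advance, it is unbiased and its variance depends only on their joint coverage. For adaptive policies, an observation influences later policies and hence its own weight. The estimator is then biased, and it is not a martingale. Cornuet et al.\ \cite{CMMR12} introduced it under the name AMIS and left its convergence open. Yan, Chaudhuri and Javidi \cite{YCJ18} met the same obstacle in active learning with logged data. They avoided it by giving every iteration fresh data, and asked how all the data could be used with provable control of the variance.

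When can this estimator be trusted, and what does adaptivity cost? We show that the answer is determined by the statistical complexity of the class from which the policies are drawn. Under overlap, the worst-case error over all adaptation rules is a classical Rademacher complexity, up to constant factors and a term of order $n^{-1/2}$. This gives a necessary and sufficient condition for convergence. When the log is small compared with the online stream, the governing quantity becomes the complexity of \emph{unions} of query regions. For VC classes there is then a sharp threshold at $\sqrt{n\log n}$ logged labels.

We next show that Bernstein's inequality for fixed policies remains true for adaptive ones, with the variance of the realized policies. The price is one additive term next to $\log(1/\delta)$, which up to logarithms is the dimension of the policy class times the effective number of policies used. This answers the question of \cite{YCJ18} for general query rules. To our knowledge, these are the first finite-sample guarantees and the first necessary conditions for the estimator under arbitrary adaptation.

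\section{Preliminaries}

\subsection{Problem Setup}

In the \emph{logged setting} of \cite{YCJ18}, examples $W_t=(X_t,Y_t)$, $t=1,\dots,T$, are i.i.d.\ from a distribution $D$, and $T=m+n$. The label $Y_t$ is revealed, which we write $Z_t=1$, with probability $q_t(X_t)$ given the example and the past. For $t\le m$, $q_t$ is a known logging policy $Q_0$. For $t>m$, it is chosen from a class $\cQ$ of $[0,1]$-valued query policies, and $\cQ$ contains the zero policy. A classifier $h\in\cH$ has loss $f_h(x,y)=\One\{h(x)\ne y\}$ and error $l(h)=\E f_h$.

This is a case of the following \emph{general setting}. There is a $\sigma$-finite measure $\mu$ and a class $\cP$ of functions $q\ge0$ with $\int q\,d\mu\le1$. In round $t$ a policy $q_t\in\cP$ is chosen. Given the past, a point $W_t$ is then observed with density $q_t$, and with the remaining probability nothing is observed. We let $P_t=\delta_{W_t}$ in the first case and $P_t=0$ in the second. The goal is to estimate $I(f)=\int f\,d\mu$ for $f$ in a class $\cF$. The logged setting has $\mu=D$, $\cP=\cQ\cup\{Q_0\}$ and $P_t=Z_t\delta_{W_t}$. In Monte Carlo, the $q_t$ are proposal densities.

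An \emph{adaptation rule} is any measurable, possibly randomized, way of choosing $q_t$ from the information available before round $t$.

\subsection{Background on Error Estimators}

Call $S=\sum_{t\le T}q_t$ the \emph{coverage}. For an offset $\gamma\ge0$, define
\[
\hat I_\gamma(f)=\sum_{t\le T}P_t\Big(\frac{f}{\gamma+S}\Big).
\]
The multiple importance sampling estimator is $\hat I=\hat I_0$. For fixed policies its variance is at most $\int f^2/S\,d\mu$. The corresponding quantity for standard importance sampling is $T^{-2}\sum_t\int f^2/q_t\,d\mu$. This is never smaller, and it is infinite as soon as one policy ignores part of the support of $f$.

Adaptivity can make $\hat I$ inconsistent. Let $m=n$ and $Q_0\equiv1$, and let $X$ be atomless. Suppose each online policy queries exactly those instances at which $h$ erred in the log. Almost surely nothing is queried, but the weight of every logged mistake is halved. Hence $\hat I(f_h)\to l(h)/2$.

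\paragraph{Additional Notations}
We write $M(g)=\sum_tP_t(g)-\int gS\,d\mu$, so that $\hat I(f)-I(f)=M(f/S)$ when $S>0$ on $\{f\neq0\}$. We put $\|M\|_\cG=\sup_{g\in\cG}|M(g)|$ and $0/0=0$. When $\mu$ is a probability measure,
\[
\Rad_s(\cG)=\frac1s\,\E\sup_{g\in\cG}\Big|\sum_{i\le s}\epsilon_ig(W_i)\Big|
\]
is the Rademacher complexity for $s$ i.i.d.\ draws from $\mu$ and independent uniform signs. The set of finite convex combinations is denoted by $\conv$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

\section{Algorithm}

\subsection{Main Ideas}

We leave the estimator as it is. Its analysis rests on three ideas.

\subsubsection*{Key Idea 1: Comparison with a Poisson Sample}
For a fixed $g$, $M(g)$ is the endpoint of a martingale. Since $f/S$ is not fixed, we need a bound that is uniform in $g$. General uniform martingale laws involve sequential complexities \cite{RST15}, which are vacuous even for thresholds. We show that if $S\le s$ everywhere, then a constant multiple of $M$ is dominated in convex order by a centered Poisson process of intensity $s\mu$. Classical complexities therefore suffice, with no logarithmic loss. We apply this at each dyadic level of $S$.

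\subsubsection*{Key Idea 2: An Exponential Race}
The function $1/S$ has too many degrees of freedom for a union bound. However, for independent standard exponential variables $\tau_t$,
\[
\frac1{S(w)}=\E\min_t\frac{\tau_t}{q_t(w)}\qquad\text{for every }w.
\]
Only policies with a small $\tau_t$ are likely to attain the minimum. So $1/S$ is essentially an average of functions that each involve few policies, and their second moment is only $2/S^2$. A union bound over these simple functions therefore preserves the realized variance.

\subsubsection*{Key Idea 3: Fitting the Noise of the Log}
If all online policies are chosen right after the log is seen, the online data have conditional bias zero. What remains is the fluctuation of the log against the final weights, and the rule can choose the weights to maximize it. This gives our lower bounds.

\subsection{Details of the Algorithm}

Our results apply to every procedure of the following form.
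\begin{enumerate}
\item For $t=1,\dots,T$, choose $q_t$ by any adaptation rule and observe $P_t$. The rule may use the current value of the estimator.
\item Give each observed point $W_t$ the weight $1/(\gamma+S(W_t))$.
\item Output $\hat I_\gamma$. For learning, output $\hat h_\gamma\in\arg\min_{h\in\cH}\hat I_\gamma(f_h)$.
\end{enumerate}
No data are split or discarded. We take $\gamma=0$ unless stated otherwise.

\section{Analysis}

In Sections~\ref{sec:cons} and~\ref{sec:rate}, $\cF$ consists of $\{0,1\}$-valued functions, such as losses. We take $\cF$ and the policy class to be countable, to avoid questions of measurability. Define
\[
\Err=\sup_{f\in\cF}|\hat I(f)-I(f)|,\qquad
\Delta=\sup_{\text{adaptation rules}}\E\,\Err .
\]
The distribution and the classes are held fixed in this supremum. All proofs are in the Appendix.

\subsection{Consistency}\label{sec:cons}

\begin{thm}\label{thm:iff}
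Fix $\xi\in(0,1]$ and consider either of the following.
\begin{itemize}
\item[(L)] The logged setting with $m=n$ and $Q_0\ge\xi$. Let $\cC=\{f(1-Q):f\in\cF,Q\in\cQ\}$.
\item[(M)] The Monte Carlo setting with $T=2n$, where $\mu$ is a probability measure and $\cP$ consists of probability densities with values in $[\xi,1/\xi]$. Let $\cC=\{fq:f\in\cF,q\in\cP\}$.
\end{itemize}
There are $c,C>0$ depending only on $\xi$ such that for all $n\ge1/\xi$,
\[
c\,\Rad_n(\cC)-C/\sqrt n\;\le\;\Delta\;\le\;C\,\Rad_n(\cC).
\]
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cC$ is a Glivenko--Cantelli class for $\mu$;
\item[(b)] for every sequence of adaptation rules, $\Err\to0$ almost surely as $n\to\infty$;
\item[(c)] for every sequence of adaptation rules, $\Err\to0$ in probability.
\end{enumerate}
\end{thm}

For the single integrand $f\equiv1$, condition (a) says that the policy class itself is Glivenko--Cantelli.

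\subsection{Convergence Rate}\label{sec:rate}

We now let the log and the stream have arbitrary sizes, and first introduce the relevant complexity.

\begin{defn}
For $r>0$ let $\cG_r=\{fe^{-r\bar Q}:f\in\cF,\ \bar Q\in\conv\,\cQ\}$. The \emph{coverage complexity} at level $s$ is $R(s)=\Rad_s(\cG_{n/s})$.
\end{defn}

For an integer $r$, let $\cU_r=\{f\prod_{i\le r}(1-Q^{(i)}):f\in\cF,\ Q^{(i)}\in\cQ\}$. If the policies are indicators of regions, these are the losses restricted to the complement of a union of $r$ regions. In that case $\cG_r$ and $\cU_r$ have the same complexity up to absolute constants (Lemma~\ref{lem:unions}).

\begin{thm}\label{thm:rate}
In the logged setting, suppose $k\le mQ_0(x)\le\omega k$ for all $x$, where $k\ge1$ is an integer. Let $J=\lfloor\log_2(\omega+n/k)\rfloor$. Then
\[
\frac{R(k)}{16\omega^2}-\frac1{2\sqrt m}-\frac1{2k}\;\le\;\Delta\;\le\;C\sum_{j=0}^JR(2^jk)\;\le\;C(J+1)R(k).
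\]
For every adaptation rule, with probability at least $1-\delta$,
\[
\Err\le C\Big(\sum_{j=0}^JR(2^jk)+\sqrt{\frac{\log(e/\delta)}k}+\frac{\log(e/\delta)}k\Big).
\]
\end{thm}

\begin{cor}\label{cor:vc}
Suppose in addition that $k\le n$, that $\cF$ has VC dimension $d$, and that $\cQ$ consists of indicators and has VC dimension $v\geq1$. Then
\[
\Delta\le C\Big(\sqrt{\frac dk}+\frac{\sqrt{vn\log(2n/k)}}k\Big).
\]
Conversely, let $\cQ$ consist of the halfspaces of $\R^v$ and the empty set, with $v\ge4$. Let $C\le k\le n$, $m\ge Ck$ and $Q_0\equiv k/m$. Then for some $D$ and a single classifier,
$\Delta\ge c\min\{1,\sqrt{vn\log(2n/k)}/k\}$.
\end{cor}

Thus, for fixed dimensions, the worst-case error tends to zero if and only if $k/\sqrt{n\log n}\to\infty$. With fixed policies, $k\to\infty$ would suffice.

\subsection{Concentration}

A good adaptation rule achieves far better coverage than the log alone, and a bound should reflect this. We return to the general setting, with real-valued integrands.

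\begin{defn}
The \emph{effective number of policies} is $\kappa=\sum_{t\le T}\sup_wq_t(w)/S(w)$.
\end{defn}

Let $N(\eta)$ be the least number of brackets $[\ell,u]$, with $0\le\ell\le u$ and $\int(u-\ell)\,d\mu\le\eta$, such that each $q\in\cP$ lies pointwise in one of them. Put $N=N(T^{-9})$. Then $N\le|\cP|$. For a family that is Lipschitz in $v$ bounded parameters, with an integrable Lipschitz coefficient, $\log N=O(v\log T)$. Finally, let
\[
V(f)=\int\frac{f^2S}{(\gamma+S)^2}\,d\mu,\qquad
b(f)=\max\Big\{\frac1T,\ \sup_w\frac{|f(w)|}{\gamma+S(w)}\Big\}.
\]
The quantities $\kappa$, $V$ and $b$ are random, since they depend on the realized policies.

\begin{thm}\label{thm:bern}
Let $T\ge3$, $\gamma\ge0$ and $\delta\in(0,1)$, and let $\cF$ and $N$ be finite. Put
\[
\Gamma=\log\frac{|\cF|}\delta+\kappa\,\log T\,\log(TN).
\]
For every adaptation rule, with probability at least $1-\delta$, every $f\in\cF$ with $b(f)\le1$ satisfies
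\[
\Big|\hat I_\gamma(f)-\int\frac{fS}{\gamma+S}\,d\mu\Big|\le C\Big(\sqrt{V(f)\,\Gamma}+b(f)\,\Gamma\Big).
\]
For $\gamma=0$ the left side is $|\hat I(f)-I(f)|$, and $V(f)=\int f^2/S\,d\mu$.
\end{thm}

The effective number is often much smaller than the number of updates.

\begin{prop}\label{prop:kappa}
(a) A group of rounds in which any two policies differ pointwise by a factor of at most $\rho$ contributes at most $\rho$ to $\kappa$. In particular, $\kappa$ is at most the number of distinct policies.
(b) In the logged setting, $\kappa\le1+n/\inf_xS(x)$.
(c) If the online policies are indicators of nested regions, then $\kappa\le2+\log n$.
\end{prop}

\subsection{Remarks}

With $\Gamma$ replaced by $\log(2|\cF|/\delta)$, Theorem~\ref{thm:bern} is Bernstein's inequality for fixed policies. The cost of adaptivity is added to $\log|\cF|$ and does not multiply it.

This cost is necessary up to logarithms. In the example of Corollary~\ref{cor:vc} we have $V,b\le1/k$, $\kappa\le1+n/k$ and $\log N=O(v\log k)$. For $vn\le k^2$, Theorem~\ref{thm:bern} gives $\tilde O(\sqrt{vn}/k)$, which matches the lower bound.

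The sum in Theorem~\ref{thm:rate} cannot in general be replaced by its first term. Let $X$ be uniform on $[0,1]$, $f\equiv1$ and $mQ_0\equiv k$. Query everywhere except at the instances that are already labeled. The $i$-th online example keeps the weight $1/(k+i)$, so the bias is $\sum_{i\le n}1/(k+i)$, whereas $R(k)\le1$. Excluding very short dyadic intervals instead of points makes the class countable.

\section{Applications}

\subsection{Learning from All the Data}

Consider the logged setting with a finite class $\cH$. Let $h^\star$ minimize $l$, let $\nu=l(h^\star)$, and define $\Gamma$ with $|\cF|=|\cH|$.

\begin{cor}\label{cor:learn}
For every adaptation rule, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With $\hat k=\inf\{S(x):\hat h_0(x)\ne h^\star(x)\}$,
\[
l(\hat h_0)\le\nu+C\Big(\Gamma/\hat k+\sqrt{\nu\Gamma/\hat k}\Big).
\]
\item[(b)] For all powers of two $\gamma\in[1,T]$ simultaneously,
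\[
l(\hat h_\gamma)\le\nu+C\Big(\E_X\frac{\gamma}{\gamma+S(X)}+\frac\Gamma\gamma\Big).
\]
\end{enumerate}
\end{cor}

Part (a) has the form of the guarantee in \cite{YCJ18}, but it holds for the estimator that pools every example. Their debiasing policies $\One\{Q_0\le a\}$ are nested and have $N(\eta)=O(1/\eta)$. For these policies $\Gamma=O(\log(|\cH|/\delta)+\log^3T)$, however the thresholds are chosen.

Part (b) needs no pointwise lower bound on the coverage. The power of two in $[1,T]$ nearest to $(\Gamma/\E_X[1/S])^{1/2}$ gives excess error $O(\sqrt{\Gamma\,\E_X[1/S]})$.

\subsection{The Original AMIS Algorithm}

Let $\pi$ be a probability density on $\R^d$, known up to a constant. The vanilla algorithm of \cite{CMMR12} first draws $m$ points from a fixed density $q_0$. Each later batch is drawn from the Student density $q_{\hat a,\hat\Sigma}$ with three degrees of freedom. Its location $\hat a$ and scale matrix $\hat\Sigma$ are the mean and covariance of the weighted sample $\hat\pi(\cdot)=\hat I(\pi\,\cdot)/\hat I(\pi)$. The algorithm is affinely equivariant, so we use coordinates in which $\pi$ has mean $0$ and covariance $I_d$.

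\begin{cor}\label{cor:amis}
Suppose $\pi(x)(1+|x|^2)\le B\min\{q_0(x),q_{0,I_d}(x)\}$ for all $x$, and fix $\varphi$ with $|\varphi|\le1$. Let $\Gamma_T=d^2\log^2T+\log(1/\delta)$, and suppose $m\ge\max\{8,CBd^2\Gamma_m\}$. For any later batch sizes, with probability at least $1-\delta$, at the end of every batch,
\[
|\hat a|+\|\hat\Sigma-I_d\|_{\mathrm{op}}+|\hat\pi(\varphi)-\pi(\varphi)|\le C\sqrt{B\Gamma_T/T},
\]
where $T$ is the number of points drawn so far.
\end{cor}

Batches of size one are allowed, and the parameters are neither projected nor regularized.

\section{Related Work}

Multiple importance sampling is due to Veach and Guibas \cite{VG95} and was developed by Owen and Zhou \cite{OZ00}. Agarwal et al.\ \cite{ABSJ17} apply it to logs from several fixed policies.

For adaptive proposals, Cornuet et al.\ \cite{CMMR12} prove convergence when the last batch grows and all earlier batches stay fixed. Marin, Pudlo and Sedki \cite{MPS19} prove consistency of a modified algorithm. It learns only from the latest batch, its proposals converge, and its batch sizes have summable reciprocals. Delyon and Portier \cite{DP18} prove a central limit theorem for standard weights, and note that their martingale argument does not reach mixture weights. Recently, Herold et al.\ \cite{HGS26} analyzed the limit of a particular streaming variant with bounded weights, and Liu and Chua \cite{LC26} left the consistency of their fixed-batch sampler unproved.

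In active learning, \cite{YCJ18} obtain independence by splitting the data. Their sequel \cite{YCJ19} reuses all data by making the debiasing policy independent of the collected sample. Importance weighted active learning \cite{BDL09} and policy learning from adaptive logs \cite{BCDKL21,JRYW22} keep the martingale structure by weighting each example with its own policy. Their bounds therefore involve the individual inverse propensities, where ours involve the inverse of their sum.

Our proofs borrow several ideas. Minima of exponential variables were used to estimate sums by Cohen \cite{C97}. The quantity $\kappa$ is the total sensitivity of Langberg and Schulman \cite{LS10}. Controlling a complex function by averaging bounds for sparse random ones is familiar from margin and PAC-Bayes bounds \cite{SFBL98,M99}. For independent observations, our Poisson comparison is the classical Poissonization inequality \cite[Section 3.5]{VW96}. Related comparisons for dependent samples are soft local times \cite{PT15} and the coupling of Haghtalab, Roughgarden and Shetty \cite{HRS21}. The latter bounds the density in each round and loses a logarithm, while we bound only the sum of the densities.

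\section{Conclusion and Future Work}

We characterized the convergence of adaptive multiple importance sampling over all adaptation rules, found its worst-case rate for VC classes, and proved a Bernstein inequality with the realized variance.

Three questions are not settled here. First, Corollary~\ref{cor:amis} needs a sufficiently large initial sample. We do not prove that unregularized AMIS recovers with probability one from an arbitrary start. Second, for general policy classes the bounds of Theorem~\ref{thm:rate} can differ by a factor of order $\omega^2(J+1)$, and we have not optimized the logarithms in Theorem~\ref{thm:bern}. Finally, all our results assume that the policies are known.

\begin{thebibliography}{99}\small
\bibitem{ABSJ17} A. Agarwal, S. Basu, T. Schnabel and T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. \emph{KDD}, 2017.
\bibitem{BDL09} A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. \emph{ICML}, 2009.
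\bibitem{BCDKL21} A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus and M. van der Laan. Risk minimization from adaptively collected data. \emph{NeurIPS}, 2021.
\bibitem{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{C97} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55, 1997.
\bibitem{CMMR12} J.-M. Cornuet, J.-M. Marin, A. Mira and C. Robert. Adaptive multiple importance sampling. \emph{Scand. J. Stat.}, 39, 2012.
\bibitem{CMK19} M. Csik\'os, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 20, 2019.
\bibitem{DP18} B. Delyon and F. Portier. Asymptotic optimality of adaptive importance sampling. \emph{NeurIPS}, 2018.
\bibitem{HRS21} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
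\bibitem{HGS26} J. Herold, M. G\"otz and A. Schug. Asynchronous, generation-free ABC: streaming AMIS reweighting for heterogeneous simulator workloads on HPC. arXiv:2610.29506, 2026.
\bibitem{JRYW22} Y. Jin, Z. Ren, Z. Yang and Z. Wang. Policy learning ``without'' overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
\bibitem{LS10} M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. \emph{SODA}, 2010.
\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LC26} M. Liu and A. Chua. Parallel adaptive reweighting importance sampling for Bayesian astrophysics. arXiv:2603.21249, 2026.
\bibitem{MPS19} J.-M. Marin, P. Pudlo and M. Sedki. Consistency of adaptive importance sampling and recycling schemes. \emph{Bernoulli}, 25, 2019.
\bibitem{M99} D. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.
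\bibitem{OZ00} A. Owen and Y. Zhou. Safe and effective importance sampling. \emph{JASA}, 95, 2000.
\bibitem{PT15} S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. \emph{J. Eur. Math. Soc.}, 17, 2015.
\bibitem{RST15} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Relat. Fields}, 161, 2015.
\bibitem{SFBL98} R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. \emph{Ann. Statist.}, 26, 1998.
\bibitem{VW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VG95} E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. \emph{SIGGRAPH}, 1995.
\bibitem{YCJ18} S. Yan, K. Chaudhuri and T. Javidi. Active learning with logged data. \emph{ICML}, 2018.
\bibitem{YCJ19} S. Yan, K. Chaudhuri and T. Javidi. The label complexity of active learning from observational data. \emph{NeurIPS}, 2019.
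\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Summary of Key Notations}

We write $S_t=\sum_{i\le t}q_i$ and $M_t=\sum_{i\le t}(P_i-q_i\mu)$, so that $S=S_T$ and $M=M_T$. Note that $S_t$ is known before $P_t$ is drawn. For an integrable $\rho\ge0$, $\tilde\Pi_\rho$ denotes a Poisson process of intensity $\rho\mu$ minus its mean measure. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Suprema over convex hulls may be restricted to rational coefficients, so they are measurable.

\subsection{Elementary Facts}

\begin{fact}[Contraction, {\cite[Theorem 4.12]{LT91}}]\label{fact:contr}
Let $\chi_i$ be $\lambda$-Lipschitz with $\chi_i(0)=0$. For bounded $A\subset\R^s$ and $p\ge1$,
\[
\Big\|\sup_{a\in A}\big|\textstyle\sum_i\epsilon_i\chi_i(a_i)\big|\Big\|_p\le2\lambda\,\Big\|\sup_{a\in A}\big|\textstyle\sum_i\epsilon_ia_i\big|\Big\|_p .
\]
\end{fact}

\begin{fact}[{\cite[Part 2]{VW96}}]\label{fact:rad}
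Let $\cG$ be countable and uniformly bounded.
\begin{enumerate}
\item[(i)] $s\Rad_s(\cG)$ is nondecreasing and subadditive in $s$, and $\Rad_s(\conv\,\cG)=\Rad_s(\cG)$.
\item[(ii)] $\cG$ is Glivenko--Cantelli if and only if $\Rad_s(\cG)\to0$.
\item[(iii)] Indicators of VC dimension $d\geq1$ have $\Rad_s\le C\sqrt{d/s}$.
\item[(iv)] Independent centered processes $H_i$ satisfy $\E\|\sum_i\epsilon_iH_i\|_\cG\le2\,\E\|\sum_iH_i\|_\cG$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{BEHW89,CMK19}]\label{fact:vc}
The $r$-fold unions of a class of VC dimension $v\geq1$ have VC dimension at most $Cvr\log(2r)$. For halfspaces in $\R^v$ with $v\ge4$, they have VC dimension at least $cvr\log(2r)$.
\end{fact}

\subsection{Facts on Policy Classes}

Since $0\in\cQ$, the classes $\cG_r$ increase with $r$. With Fact~\ref{fact:rad}(i), this gives $R(2^jk)\le R(k)$.

\begin{lem}\label{lem:unions}
For integers $r\ge1$, $\Rad_s(\cG_r)\le4\Rad_s(\cU_r)$. If $r=1$ or the policies are indicators, then also $\Rad_s(\cU_r)\le2e\,\Rad_s(\cG_r)$.
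\end{lem}

\begin{proof}
If $\bar Q\in\conv\,\cQ$ then $\bar Q/2\in\conv\,\cQ$. Expanding the power shows that $f(1-\bar Q/2)^r\in\conv\,\cU_r$. For $y\in[0,1]$, the map $(1-y/2)^r\mapsto e^{-ry}$ has slope $2e^{-ry}/(1-y/2)^{r-1}\le2$. Extend it linearly on $[0,2^{-r}]$ so that it vanishes at $0$. It remains $2$-Lipschitz, and since $f$ is $\{0,1\}$-valued it sends $f(1-\bar Q/2)^r$ to $fe^{-r\bar Q}$. Fact~\ref{fact:contr} gives the first claim.

For the second, the $e$-Lipschitz map $u\mapsto(1+\log u)_+$ sends $f\exp(-\sum_{i\le r}Q^{(i)})\in\cG_r$ to $f(1-\sum_iQ^{(i)})_+$. In the two stated cases this equals $f\prod_i(1-Q^{(i)})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(a) In a group of $g$ rounds, each policy satisfies $S\ge gq_t/\rho$. In particular, the log contributes at most $1$. (b) Each online round contributes at most $1/\inf S$. (c) On the $i$-th largest region we have $S\ge i$, and $\sum_{i\le n}1/i\le1+\log n$.
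\end{proof}

\section{Deviation Bounds}

In this section each $q_t$ takes values in a countable set of functions.

\begin{lem}[Poisson comparison]\label{lem:poisson}
Suppose $S\le\rho$ always, where $\rho$ is deterministic and integrable. Let $a=1-1/e$. For every countable uniformly bounded class $\cA$ and every $p\ge1$,
\[
\E\|aM\|_\cA^p\le\E\|\tilde\Pi_\rho\|_\cA^p .
\]
\end{lem}

\begin{proof}
By monotone convergence we may take $\cA$ finite. We identify a signed measure with its vector of integrals in $\R^\cA$.

First fix a policy $q$. Let $P^{(1)},P^{(2)},\dots$ be independent outcomes of one round with policy $q$, and let $K\sim\mathrm{Poisson}(1)$ be independent of them. Then $\sum_{i\le K}P^{(i)}$ is a Poisson process of intensity $q\mu$. Since $\Pr(K\ge1)=a$ and $\E(K-1)_+=1-a$,
\[
\E\Big[\sum_{i\le K}P^{(i)}-q\mu\ \Big|\ P^{(1)}\Big]=a(P^{(1)}-q\mu).
\]
By Jensen's inequality, for every convex $\Psi$,
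\begin{equation}\label{eq:onestep}
\E\Psi\big(a(P^{(1)}-q\mu)\big)\le\E\Psi(\tilde\Pi_q).
\end{equation}

Now define $H(z,\rho')=\E\|z+\tilde\Pi_{\rho'}\|_\cA^p$, which is convex in $z$. If $q\le\rho'$, superposition of Poisson processes and \eqref{eq:onestep} give
\[
H(z,\rho')=\E H(z+\tilde\Pi_q,\rho'-q)\ge\E H\big(z+a(P^{(1)}-q\mu),\rho'-q\big).
\]
Apply this conditionally on the past, with $z=aM_{t-1}$, $\rho'=\rho-S_{t-1}$ and $q=q_t$. It shows that $\E H(aM_t,\rho-S_t)$ is nonincreasing in $t$. Its initial value is $\E\|\tilde\Pi_\rho\|^p_\cA$. Its final value is at least $\E\|aM\|^p_\cA$, by Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:moment}
Let $\mu$ be a probability measure, and suppose $S\le\alpha s$ always, for an integer $s\geq1$. Let $\cG$ be a countable class of $[0,1]$-valued functions. Let $\cA=\{w\mapsto\chi_w(g(w)):g\in\cG\}$, where each $\chi_w$ is $\lambda$-Lipschitz and vanishes at $0$. Then, with $C$ depending only on $\alpha$, for all $p\ge1$,
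\[
\E\|M\|_\cA\le C\lambda s\Rad_s(\cG),\qquad
\big\|\|M\|_\cA\big\|_p\le C\lambda\big(s\Rad_s(\cG)+\sqrt{ps}+p\big).
\]
\end{lem}

\begin{proof}
The difference of two independent copies of $\tilde\Pi_{\alpha s}$ has the law of $\sum_{i\le K}\epsilon_i\delta_{W_i}$, where $K\sim\mathrm{Poisson}(2\alpha s)$ and the $W_i$ are i.i.d.\ from $\mu$. Lemma~\ref{lem:poisson}, Jensen's inequality and Fact~\ref{fact:contr} give
\[
\big\|\|M\|_\cA\big\|_p\le4\lambda\|\Omega\|_p,\qquad \Omega=\sup_{g\in\cG}\Big|\sum_{i\le K}\epsilon_ig(W_i)\Big| .
\]
By Fact~\ref{fact:rad}(i), $\E[\Omega\mid K]\le(s+K)\Rad_s(\cG)$. This proves the first bound. By the bounded differences inequality, the conditional $L^p$ norm of $\Omega$ given $K$ is at most $(s+K)\Rad_s(\cG)+C\sqrt{pK}$. The second bound follows from $\|K\|_p\le C(s+p)$ and $\Rad_s(\cG)\le1$.
\end{proof}

\section{Proof of Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, upper bounds]
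Let $s_j=2^jk$, so that $s_0\le S<2s_J$. For $y>0$ define
\[
\phi_j(y)=\min\Big\{\frac1y,\frac1{s_j}\Big\}-\min\Big\{\frac1y,\frac1{s_{j+1}}\Big\}\quad(j<J),\qquad
\phi_J(y)=\min\Big\{\frac1y,\frac1{s_J},\frac{(3s_J-y)_+}{2s_J^2}\Big\}.
\]
For $y\le2s_J$ we have $\phi_J(y)=\min\{1/y,1/s_J\}$, so $\sum_j\phi_j(S)=1/S$. Each $\phi_j$ is $s_j^{-2}$-Lipschitz and vanishes on $[3s_j,\infty)$.

Fix $j$ and write $s=s_j$. Thin the sample by discarding $W_t$ when $S_t(W_t)>3s$. The result is an adaptive sample with policies $q_t\One\{S_t\le3s\}$, and their sum is at most $3s$ at every point. Let $M^{(j)}$ be its centered process. Wherever $\phi_j(S)\ne0$, we have $S_t\le3s$ for all $t$. Hence
\[
M(f\phi_j(S))=M^{(j)}(f\phi_j(S)).
\]

Write $S=mQ_0+n\bar Q$ with $\bar Q\in\conv\,\cQ$. For $u\in(0,1]$ let $\chi_x(u)=\phi_j(mQ_0(x)+s\log(1/u))$, and let $\chi_x(0)=0$. This function vanishes for $u\le e^{-3}$, so it is $(e^3/s)$-Lipschitz. Moreover,
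\[
f\phi_j(S)=\chi_x\big(fe^{-(n/s)\bar Q}\big).
\]
Apply Lemma~\ref{lem:moment} to $M^{(j)}$ with $\cG=\cG_{n/s}$. It shows that $\sup_f|M(f\phi_j(S))|$ has expectation at most $CR(s)$ and $L^p$ norm at most $C(R(s)+\sqrt{p/s}+p/s)$. Summing over $j$ bounds $\E\,\Err$ and $\|\Err\|_p$. Markov's inequality with $p=\log(e/\delta)$ gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}, lower bound]
Let $\cA=\{f/(mQ_0+n\bar Q):f\in\cF,\ \bar Q\in\conv\,\cQ\}$. After seeing the log, choose $(f,\bar Q)$ that attains $\|M_m\|_\cA$ up to an arbitrarily small error. Then draw all $n$ online policies in advance, independently from the mixture that defines $\bar Q$.

Given these policies, $S$ is known, so the online terms of $M(f/S)$ have mean zero. Thus
\[
\E[\hat I(f)-I(f)\mid\text{log}]=M_m\big(f\,\E'[1/S]\big),
\]
where $\E'$ averages over the draw of the policies. Put $\bar S=\E'S=mQ_0+n\bar Q$. Then
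\[
0\le\E'\frac1S-\frac1{\bar S}=\E'\frac{(S-\bar S)^2}{S\bar S^2}\le\frac{n\bar Q}{k\bar S^2}\le\frac1{4k\,mQ_0}.
\]
Replacing $\E'[1/S]$ by $1/\bar S$ therefore changes the conditional bias by at most $\sum_{i\le m}Z_i/(4kmQ_0(X_i))+1/(4k)$. This has mean $1/(2k)$, so
\begin{equation}\label{eq:lb1}
\Delta\ge\E\|M_m\|_\cA-\frac1{2k}.
\end{equation}

For a class $\cG$ write $\Phi(\cG)=\E\sup_{g\in\cG}|\sum_{i\le m}\epsilon_iZ_ig(W_i)|$. Every $g\in\cA$ has $0\le\E[Z_ig(W_i)]\le1/m$. Fact~\ref{fact:rad}(iv) therefore gives
\begin{equation}\label{eq:lb2}
\Phi(\cA)\le2\,\E\|M_m\|_\cA+m^{-1/2}.
\end{equation}

On $[0,k/(mQ_0(x))]$ let $\chi_x(u)=\exp(mQ_0(x)/k-1/u)$, with $\chi_x(0)=0$. Its derivative is at most $\sup_{y\ge0}(\omega+y)^2e^{-y}\le2\omega^2$. It sends $kf/\bar S$ to $fe^{-(n/k)\bar Q}$. By Fact~\ref{fact:contr},
\begin{equation}\label{eq:lb3}
\Phi(\cG_{n/k})\le4\omega^2k\,\Phi(\cA).
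\end{equation}

Finally, keep each labeled logged example with probability $k/(mQ_0(X_i))$. By Jensen's inequality over the signs of the discarded examples, this does not increase $\Phi$. The kept examples are i.i.d.\ from $D$, and their number is $\mathrm{Binomial}(m,k/m)$, which has median $k$. By Fact~\ref{fact:rad}(i), $\Phi(\cG_{n/k})\ge kR(k)/2$. Combining this with \eqref{eq:lb1}--\eqref{eq:lb3} proves the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Let $r=\lceil n/k\rceil$. By Fact~\ref{fact:vc} and Sauer's lemma, $\cU_r$ has VC dimension at most $C(d+vr\log 2r)$. Lemma~\ref{lem:unions} and Fact~\ref{fact:rad}(iii) give
\[
R(2^jk)\le C\sqrt{(d+vr\log2r)/(2^jk)}.
\]
Summing over $j$ proves the upper bound.

For the lower bound, let $r=\lfloor n/k\rfloor$. Unions of $r$ halfspaces shatter a set of size $z=\min\{k,\lceil cvr\log2r\rceil\}$. Let $X$ be uniform on this set, $Y=1$ and $h\equiv0$, so that $f_h\equiv1$. Then
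\[
k\Rad_k(\cU_r)\ge\frac12\sum_x\E\Big|\sum_{i\le k}\epsilon_i\One\{X_i=x\}\Big|\ge c\sqrt{zk}.
\]
The last step is H\"older's inequality, since each inner sum has second moment $k/z\ge1$ and fourth moment at most $4(k/z)^2$. By Lemma~\ref{lem:unions}, $R(k)\ge c\sqrt{z/k}$. Apply Theorem~\ref{thm:rate} with $\omega=1$. For $k\ge C$ and $m\ge Ck$, the subtracted terms are at most half of the leading term.
\end{proof}

\section{Proof of Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Constants in this proof may depend on $\xi$.

\emph{Setting (L).} Apply Theorem~\ref{thm:rate} with $k=\lfloor\xi n\rfloor$ and $\omega=r=n/k\in[1,2/\xi]$. Then $J\le C$. We have $\cG_1\subseteq\cG_r=\{g^r:g\in\cG_1\}$, so $\Rad_k(\cG_1)\le R(k)\le2r\Rad_k(\cG_1)$. Since $\cC=\cU_1$, Lemma~\ref{lem:unions} and Fact~\ref{fact:rad}(i) show that $R(k)$ and $\Rad_n(\cC)$ agree up to constants. This gives both bounds.

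\emph{Setting (M), upper bound.} Write $S=T\bar q$, so that $\xi f\bar q\in\xi\,\conv\,\cC$ takes values in $\{0\}\cup[\xi^2,1]$. Then $f/S=\chi(\xi f\bar q)$ for $\chi(u)=(\xi/T)\min\{u/\xi^4,1/u\}$, which is $(C/n)$-Lipschitz. Since $S\le2n/\xi$, Lemma~\ref{lem:moment} applies with $s=n$.

\emph{Setting (M), lower bound.} Use a fixed $q^\circ\in\cP$ for the first $n$ rounds. For the other $n$ rounds, use a single $q$ chosen after seeing the first half. The conditional bias is $n^{-1}M_n(f/(q^\circ+q))$. Maximizing over $f$ and $q$ and applying Fact~\ref{fact:rad}(iv) gives
\[
\Delta\ge\frac1{2n}\,\E\sup_{f,q}\Big|\sum_{i\le n}\epsilon_i\frac{f(W_i)}{q^\circ(W_i)+q(W_i)}\Big|-\frac C{\sqrt n}.
\]
Let $\chi_w(u)=1/u-q^\circ(w)$ for $u\ge\xi/2$, extended linearly so that $\chi_w(0)=0$. It is $C$-Lipschitz and sends $f/(q^\circ+q)$ to $fq$. By Fact~\ref{fact:contr} we may thus pass to the class $\cC$, losing a constant factor.

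Now keep $W_i$ with probability $\xi/q^\circ(W_i)$, which does not increase the expected supremum. This leaves $K\sim\mathrm{Binomial}(n,\xi)$ i.i.d.\ points from $\mu$. For $K\ge1$, Fact~\ref{fact:rad}(i) gives $K\Rad_K(\cC)\ge n\Rad_n(\cC)/\lceil n/K\rceil\ge K\Rad_n(\cC)/2$. Taking expectations proves the lower bound.

\emph{Equivalence.} In both settings, the moment bounds give $\Err\le C(\Rad_n(\cC)+\sqrt{\log n/n})$ with probability at least $1-n^{-2}$, for $n\geq2$. So (a) implies (b), by Fact~\ref{fact:rad}(ii) and the Borel--Cantelli lemma. Clearly (b) implies (c). Finally, $\Err\le C$ always. So (c), applied to rules that nearly attain $\Delta$, gives $\Delta\to0$. The lower bound then gives $\Rad_n(\cC)\to0$, which is (a).
\end{proof}

\section{Proof of Concentration}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
If $S\equiv0$ there is nothing to prove, and otherwise $\kappa\ge1$. Put $L=4\log T$ and $\beta=T^{-5}$, and define the grids
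\[
\Xi=\{\beta(1+\beta)^i:i\ge0\}\cap[0,2L],\qquad
\Lambda=\{2^i:i\in\mathbb Z\}\cap[1/(8T),T].
\]
Both have size at most $T^C$. Fix $N$ brackets of width $T^{-9}$ covering $\cP$, and add the constant bracket $[\gamma,\gamma]$.

For $f\in\cF\cup(-\cF)$, $\lambda\in\Lambda$ and a function $U\ge0$, define
\[
g_U=\mathrm{sign}(f)\min\{\lambda|f|/U,\ L/2\}.
\]
At each point, $g_U$ is monotone in $U$. Where $U\le U'$ and $U'>0$, we have $|g_{U'}|\ge(U/U')|g_U|$, and hence
\begin{equation}\label{eq:lip}
|g_U-g_{U'}|\le\frac L2\cdot\frac{U'-U}{U'}.
\end{equation}

\emph{Step 1: a union bound over short descriptions.}
A \emph{code} of length $j\ge0$ is a list of $j$ pairs, each consisting of a bracket $[\ell_i,u_i]$ and a number $a_i\in\Xi$. It defines
\[
U^-=\max_i\ell_i/a_i,\qquad U^+=\max_iu_i/a_i,\qquad\bar g=\max\{g_{U^-},g_{U^+}\},
\]
where an empty maximum is $0$. For a fixed bounded $g$,
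\[
\E\big[e^{P_t(g)}\mid\text{past}\big]=1+\int(e^g-1)q_t\,d\mu\le\exp\int(e^g-1)q_t\,d\mu .
\]
Thus $\exp(\sum_tP_t(g)-\int(e^g-1)S\,d\mu)$ has mean at most $1$. Give each code of length $j$ the weight $2^{-j-1}((N+1)|\Xi|)^{-j}$. These weights sum to $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:code}
\sum_tP_t(\bar g)-\int(e^{\bar g}-1)S\,d\mu\le\log\frac{4|\cF||\Lambda|}\delta+Cj\log(TN)
\end{equation}
for all $f$, all $\lambda$ and all codes.

Fix an outcome in this event. From now on the policies and the sample are fixed, and probabilities refer only to the auxiliary variables of Step 2. Write $S'=\gamma+S$. Fix $f$ and $\lambda$ with $\lambda b(f)\le1/4$, and let $z=\lambda f/S'$, so that $|z|\le1/4$. Where $S'=0$ we have $f=\bar g=0$, so these points can be ignored.

\emph{Step 2: a random code.}
Set $q_{T+1}=\gamma$. For $t\le T+1$ let $\sigma_t=\sup_wq_t(w)/S'(w)\le1$, and let $\tau_t$ be independent standard exponential variables. Define $A=\{t:\tau_t\le L\sigma_t\}$. Then
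\begin{equation}\label{eq:length}
\E|A|\le L\sum_t\sigma_t\le L(\kappa+1).
\end{equation}
For $t\in A$, let $a_t$ be the least element of $\Xi$ with $a_t\ge\tau_t$, and pair it with a bracket containing $q_t$. This is a code of length $|A|$. The function $U=\max_{t\in A}q_t/a_t$ lies between $U^-$ and $U^+$, so $g_U\le\bar g$. Since $a_t\geq\beta$,
\begin{equation}\label{eq:width}
\int(U^+-U^-)\,d\mu\le T\cdot T^{-9}/\beta=T^{-3}.
\end{equation}

Fix a point $w$. The variable $\zeta=S'(w)\min_{t\le T+1}\tau_t/q_t(w)$ is standard exponential. Let $G$ be the event that $\zeta\le L$ and $\min_t\tau_t\ge\beta$. Then
\[
\Pr(G^c)\le e^{-L}+(T+1)\beta\le3T^{-4}.
\]
On $G$, the minimizing index has $\tau_t=\zeta q_t(w)/S'(w)\le L\sigma_t$. So it belongs to $A$, and $a_t\le(1+\beta)\tau_t$. It follows that $\zeta\le S'(w)/U(w)\le(1+\beta)\zeta$. In particular, the cap $L/2$ in $g_U(w)$ is inactive and $U^+(w)\ge S'(w)/(2L)$. Using \eqref{eq:lip}, we obtain on $G$, at the point $w$,
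\begin{equation}\label{eq:good}
|g_U-z\zeta|\le\beta L,\qquad 0\le\bar g-g_U\le L^2(U^+-U^-)/S'.
\end{equation}

\emph{Step 3: averaging over the code.}
We always have $|g_U|,|\bar g|\le L/2$, and $e^{L/2}=T^2$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, at every $w$,
\begin{equation}\label{eq:mean}
\E\bar g\ge\E g_U\ge z-\beta L-\E\big[(\zeta/4+L/2)\One_{G^c}\big]\ge z-CT^{-2}.
\end{equation}
Also $\E e^{z\zeta}=1/(1-z)\le1+z+2z^2$. On $G$ we use $e^{\bar g}\le e^{g_U}+T^2(\bar g-g_U)$, and on $G^c$ we use $e^{\bar g}\le T^2$. This gives
\begin{equation}\label{eq:mgf}
\E e^{\bar g}-1\le z+2z^2+CT^{-2}+T^2L^2\,\E(U^+-U^-)/S'.
\end{equation}

Inequality \eqref{eq:code} holds for every value of the random code, so we may take its expectation. Apply \eqref{eq:mean} at the observed points, of which there are at most $T$. Integrate \eqref{eq:mgf} against $S\,d\mu$, using $\int S\,d\mu\le T$, $S\le S'$ and \eqref{eq:width}. The error terms total at most $C/T+L^2/T\le C$. With \eqref{eq:length}, we get
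\[
\lambda\Big(\hat I_\gamma(f)-\int\frac{fS}{S'}\,d\mu\Big)\le2\lambda^2V(f)+C\Gamma .
\]

\emph{Step 4: the choice of $\lambda$.}
Suppose $b=b(f)\le1$, and let $\lambda^\star=\min\{1/(4b),\sqrt{\Gamma/V(f)}\}$. We have $b\ge1/T$, $V(f)\le b^2T\le T$ and $\Gamma\ge1$. Hence $1/(4T)\le\lambda^\star\le T/4$, and $\Lambda$ contains a point of $[\lambda^\star/2,\lambda^\star]$. Using this point for both $f$ and $-f$ proves the theorem.
\end{proof}

\section{Proofs for the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Apply Theorem~\ref{thm:bern} to $\cF=\{f_h-f_{h^\star}:h\in\cH\}$. Let $f$ correspond to the output classifier and let $\varepsilon=I(f)$ be its excess error. Then $\hat I_\gamma(f)\le0$.

(a) The claim is trivial if $\hat k<1$ or $f\equiv0$. Otherwise $b(f)=1/\hat k$ and $V(f)\le\E|f|/\hat k\le(\varepsilon+2\nu)/\hat k$. So
\[
\varepsilon\le C\sqrt{(\varepsilon+2\nu)\Gamma/\hat k}+C\Gamma/\hat k,
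\]
and solving for $\varepsilon$ gives the claim.

(b) A union bound over the values of $\gamma$ changes $\Gamma$ by at most a constant factor. Let $y=\E_X[1/(\gamma+S)]$. Then $V(f)\le y$ and $b(f)\le1/\gamma$, and $\int fS/(\gamma+S)\,d\mu\ge\varepsilon-\gamma y$. Thus $\varepsilon\le\gamma y+C(\sqrt{y\Gamma}+\Gamma/\gamma)$. Finally, $2\sqrt{y\Gamma}\le\gamma y+\Gamma/\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amis}]
Up to an additive constant,
\[
\log q_{a,\Sigma}(x)=-\tfrac12\log\det\Sigma-\tfrac{d+3}2\log\big(3+(x-a)^\top\Sigma^{-1}(x-a)\big).
\]
Differentiation shows that on $\{\|\Sigma-I_d\|_{\rm op}\le1/2\}$ this is $Cd$-Lipschitz in $(a,\Sigma)$ for the norm $|a|+\|\Sigma\|_{\rm op}$, uniformly in $x$. Let $\Theta$ be the ball of radius $c/d$ around $(0,I_d)$ in this norm. For small $c$, every proposal in $\Theta$ lies between $q_{0,I_d}/2$ and $2q_{0,I_d}$. A net of $\Theta$ of radius $c'\eta/d$ gives brackets $[qe^{-\eta/3},qe^{\eta/3}]$. Counting $q_0$ as well, $N(\eta)\le1+(C/\eta)^{d^2+d}$.

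Consider the modified algorithm that uses $(0,I_d)$ whenever $(\hat a,\hat\Sigma)$ is undefined or outside $\Theta$. For this algorithm, at every $T\ge m$, Proposition~\ref{prop:kappa}(a) gives $\kappa\le5$, and
\[
S(x)\ge T\pi(x)(1+|x|^2)/(2B).
\]

Fix a $1/4$-net of the unit sphere of size at most $9^d$. Let $\cF$ consist of the functions $\pi\psi$, where $\psi$ is $1$, $\varphi$, $\langle u,x\rangle$ or $\langle u,x\rangle^2$, with $u$ in the net. Each such $\psi$ satisfies $|\psi|\le1+|x|^2$ and $\int\pi\psi^2/(1+|x|^2)\,dx\le1$. Since $B\geq1$, both $b$ and $V$ are at most $2B/T\le1$.

Apply Theorem~\ref{thm:bern} at each $T\ge m$ with failure probability $\delta/T^2$, so that $\Gamma\le C\Gamma_T$. The ratio $\Gamma_T/T$ is decreasing for $T\ge8$, so $B\Gamma_T/T\le1$. Hence, with probability at least $1-\delta$, all these integrals are estimated to within $C\sqrt{B\Gamma_T/T}$ for all $T\geq m$.

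The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear or quadratic form on the net. Dividing by $\hat I(\pi)\ge1/2$ therefore gives the stated bound for the modified algorithm. If the constant in the condition on $m$ is large enough, this bound is below $c/d$ for all $T\geq m$. So on the same event the modification is never used, and the two algorithms coincide.
\end{proof}

\end{document}
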